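# Accurate Supply Prediction Can Leave the Stability Region of BackPressure Unchanged, or Shrink It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Li (2023) showed that predicting the imminent saturation flow rate (I-SFR) enlarges the stability region of a signalized network. They also showed that BackPressure (BP) attains the enlarged region when the I-SFR is independent over time and the error is unbiased given the queues. This paper shows that the second conclusion does not extend to forecasts that stay fixed during red. We study two cases: a weighted average of the latest measurements, with an I-SFR redrawn at random times, and a perfect forecast, with an I-SFR redrawn only after green. In both, BP with long queues selects phases as if each I-SFR were at its lowest possible value, its *floor*, which we assume positive. If the ratio of floor to mean is constant along routes and the floors have probability zero, BP's stability region equals the no-prediction region up to its frontier, however accurate the forecast. Without the ratio condition, BP with perfect forecasts can be unstable at loads arbitrarily close to half of the no-prediction capacity.

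**Keywords:** stability region; traffic network control; saturation flow rate; BackPressure; fluid limit

## 1. Introduction

The rate at which a queue discharges under green varies with pedestrians, bicycles, buses and the mix of queued vehicles. A controller that anticipates this rate can give green to a movement when it will be used well. Lin and Li (2023) formalized this idea. As prediction ability grows, their stability region grows from $\mathcal D_0$, which uses only the mean saturation flow rate (M-SFR), to $\mathcal D_1$, which uses the exact I-SFR. They propose to capture the gain by inserting the forecast into BP.

Their theory gives every movement a fresh I-SFR and a fresh forecast in every interval. Their experiments point to a different situation. The "est" predictor averages the last four I-SFR values, and a value is measured only when a long queue is discharged. Their neural predictor uses the types of the queued vehicles, and a slow vehicle at the stop line stays there until it receives green. Information of either kind is frozen during red.

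This paper asks how much of the enlargement survives when the whole forecast is frozen during red. We use point queues without lost time and the two supply models of Section 3.2. There are three contributions.

- **A fluid limit for arbitrary networks (Theorem 1).** With long queues, BP acts on the floors of the I-SFRs. If a congested movement's floor has probability zero, that movement discharges at exactly its M-SFR.
- **No enlargement (Theorem 2).** Suppose the floors have probability zero and the ratio of floor to mean is constant along routes. The latter holds at every isolated intersection. Then BP is stable strictly inside $\mathcal D_0$ and unstable outside it. Yet for a slowly varying I-SFR, the same predictor with occasional forced greens attains nearly all of $\mathcal D_1$.
- **A loss (Theorem 3).** For every $\rho\in(1/2,1)$, there is a network with two intersections in which BP is unstable at a demand in $\rho\mathcal D_0$. This happens with perfect forecasts of a vehicle-borne I-SFR. It also happens with "est" at accuracy arbitrarily close to one, when the I-SFR is independent over time.

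Instability here means linear growth from suitable large initial queues. Section 2 reviews related work and Section 3 gives the model. Section 4 derives the fluid limit, Section 5 derives the stability results, and Section 6 concludes.

## 2. Related Literature

### 2.1 Stability region with supply information

BP is due to Tassiulas and Ephremides (1992). Wongpiromsarn et al. (2012) and Varaiya (2013) adapted it to traffic signals, and Al Asif et al. (2026) review later work. For wireless networks, Ouyang et al. (2010) characterize and attain the stability region under imperfect channel estimates.

The stability proof of Lin and Li (2023) takes the error to be unbiased under green and independent of the queues. We do not dispute their theorem under these hypotheses. Our Theorem 3 shows that long-run unbiasedness under green cannot replace them, even with an I-SFR that is independent over time.

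### 2.2 Learning only from what is served

An option that is judged poor and then avoided keeps its poor rating. Denrell and March (2001) call this the hot stove effect. The closest queueing result is by Yang, Srikant and Ying (2022). In their multi-server example, bad initial samples lock MaxWeight with empirical means into an unstable assignment. Bhambay, Vasantam and Walton (2025) show by example that MaxWeight can lose throughput when decisions affect future service. On the positive side, Li and Neely (2010) exploit the memory of ON/OFF channels that are observed only when used.

The negative results above are particular examples. We determine what BP does on an arbitrary network, for forecasts with finite memory and from any initial samples. To our knowledge, neither the reduction to floors nor the resulting exact stability region was known.

### 2.3 Methods

Lemma 1 is a network analogue of the decreasing "prevailing charge" in Weber's (1992) proof of the Gittins index theorem. The passage from fluid models to stochastic stability and instability follows Dai (1995) and Meyn (1995). Identifying an overloaded network's growth direction by a quadratic program follows Shah and Wischik (2011). The layout and oscillation in Theorem 3 are those of Kumar and Seidman (1990) and Rybko and Stolyar (1992). The new point there is that accurate forecasts make BP itself produce the harmful priorities.

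## 3. Problem description

### 3.1 Notation and queueing dynamics

There are $M$ movements. The set of network phases $\Phi\subseteq\{0,1\}^M$ contains the unit vectors and is closed under changing a green (1) to a red (0). Its convex hull $\mathcal G$ is the set of green ratio vectors.

A constant share $R_{jm}\ge0$ of the departures from $m$ joins movement $j$. The matrix $R$ has column sums at most one and spectral radius below one. The exogenous arrival vectors $a(t)\ge 0$ are i.i.d. and bounded, with mean $a$. With I-SFR $s_m(t)$ and phase $\phi(t)$, the real-valued queues satisfy

$$x(t+1)=x(t)+a(t)-(I-R)q(t),\qquad q_m(t)=\min\{x_m(t),s_m(t)\phi_m(t)\}.$$

The demand is $\lambda=(I-R)^{-1}a$ and the BP weights are $w=(I-R)^{\mathsf T}x$. Write $w^+$ and $w^-$ for positive and negative parts. Since $(I-R^{\mathsf T})^{-1}\ge0$,

$$w_m\le x_m,\qquad \|x\|\le C\|w^+\|. \tag{1}$$

Throughout, $C$ denotes a positive constant that may change from line to line.

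### 3.2 I-SFR and its prediction

The I-SFR of movement $m$ is drawn from a law $\mu_m$ with mean $\bar s_m$. Its support has minimum $\underline s_m>0$, the *floor*, and maximum $\tilde s_m<\infty$. Put $\pi_m=\mu_m(\{\underline s_m\})$ and $\tilde s=\max_m\tilde s_m$. All draws, the random redraw times of model H below, and the arrivals are independent. The regions with no knowledge and full knowledge of the I-SFR are

$$\mathcal D_0=\{(\bar s_mg_m)_m:g\in\mathcal G\},\qquad \mathcal D_1=\{(\mathbb E[s_mg_m(s)])_m: g(\cdot)\text{ takes values in }\mathcal G\},$$

where $s$ has the product law $\bigotimes_m\mu_m$.

**Model H (history-based forecast).** At the start of each interval, each I-SFR is redrawn with probability $\alpha\in(0,1]$ and otherwise keeps its value. It is recorded as a sample if $\phi_m(t)=1$ and $x_m(t)\ge\tilde s_m$. The forecast $\hat s_m(t)$ averages the last $d$ samples with weights $\omega_1>\dots>\omega_d>0$, newest first, which sum to one.

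The "est" predictor has weights $(0.4,0.3,0.2,0.1)$. The case $\alpha=1$ is the i.i.d. supply of Lin and Li, and a small $\alpha$ makes history informative.

**Model V (vehicle-borne I-SFR).** The I-SFR of $m$ is redrawn after each green interval of $m$ and otherwise keeps its value. The forecast is perfect: $\hat s_m(t)=s_m(t)$.

Initial samples and initial I-SFRs are arbitrary points of the supports. Define

$$\gamma_m=(1-\alpha)\,\pi_m\,(\bar s_m-\underline s_m)\ \text{ in model H},\qquad \gamma_m=0\ \text{ in model V}.$$

This number will bound the benefit of prediction to a congested movement.

### 3.3 BP control and stability

BP chooses

$$\phi(t)\in\arg\max_{\phi\in\Phi}\sum_m w_m(t)\hat s_m(t)\phi_m, \tag{2}$$

with ties broken by a fixed rule. It never gives green to a movement of negative weight. The queues, stored samples and I-SFRs together form a Markov chain.

**Definition 1.** The network is *strongly stable* if $\limsup_n n^{-1}\sum_{t<n}\mathbb E\|x(t)\|<\infty$ from every initial state. It is *unstable* if there is a vector $\zeta\ge0$ such that, from $x(0)=N\zeta$, the event $\limsup_t\|x(t)\|/t>0$ has probability tending to one as $N\to\infty$.

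An unstable network is therefore not even rate stable.

## 4. BP with long queues

Fix $T\ge1$. This section considers the times $0\le t\le TN$, starting from any state with $\|x(0)\|\le TN$. Weights change by $O(1)$ per interval, so $|w_m(t)|\le KN$ for a constant $K$ depending on $T$.

*With high probability* (w.h.p.) means with probability at least $1-C/N$. Here $C$ may depend on all fixed parameters, but not on $N$ or the initial state. We may therefore assume that $N$ is large.

Let $\mathcal F_t$ be the information available when $\phi(t)$ is chosen. In model H, it consists of the initial state, the earlier arrivals and redraw times, and the I-SFR values already used under green. In model V, it consists of the whole past and $s(t)$.

Let $e_m(t)=\hat s_m(t)-\underline s_m\ge0$ be the *excess* of the forecast. Both models have the following two properties.

- **(F1)** If $\phi_m(t)=0$, then $\hat s_m(t+1)=\hat s_m(t)$.
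- **(F2)** There is $\kappa<1$ such that, for every $\eta>0$, some $p>0$ satisfies $\mathbb P(\mathcal C_t\mid\mathcal F_t)\ge p$ for all $t$. Here $\mathcal C_t$ is the event that $e_m(t+1)\le\kappa e_m(t)+\eta$ for every green $m$ with $x_m(t)\ge\tilde s_m$.

To check (F2), let all these movements draw new values within $\eta$ of their floors. In model H, take $\kappa=\max_j\omega_{j+1}/\omega_j$, with $\omega_{d+1}=0$. In model V, take $\kappa=0$. Section 4.1 uses only (F1) and (F2).

### 4.1 The pressure left at red

Maximizing the pressure that receives green is the same as minimizing the pressure left at red. Thus $\phi(t)$ attains

$$G(t)=\min_{\phi\in\Phi}\sum_m w_m^+(t)\hat s_m(t)(1-\phi_m).$$

**Lemma 1.** There is a constant $C_1$ such that $G(t+1)\le G(t)+C_1$ for all $t$.

*Proof.* Use $\phi(t)$ as a candidate at time $t+1$. By (F1), the forecasts of its red movements have not changed. Their weights have changed by a bounded amount. ∎

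**Example 1.** Take two conflicting movements in model H with $d=1$, and hold their weights equal. Suppose movement 2 waits with forecast $2.4$. Movement 1 keeps green until it records a lower value, say $1.7$. Movement 2 then keeps green until it records a value below $1.7$. Every switch requires a new record low, so BP eventually serves through almost all of the poor intervals.

In general the weights vary and the phases overlap. Put $y_m(t)=w_m^+(t)e_m(t)$. Call $t$ an *$\epsilon$-high start* if some movement is red at $t-1$, is green at $t$, and has $y_m(t)\ge\epsilon N$. Also put

$$\Delta(t)=\max_{\phi\in\Phi}\sum_mw_m^+(t)\underline s_m\phi_m-\sum_mw_m^+(t)\underline s_m\phi_m(t)\ \ge 0 .$$

This measures how far the chosen phase is from optimal when forecasts are replaced by floors.

**Lemma 2.** For every $\epsilon>0$, w.h.p. there are at most $N^{1/3}$ $\epsilon$-high starts, and $\sum_{t\le TN}\Delta(t)\le\epsilon N^2$.

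*Proof.* Apply (F2) with $\eta=(1-\kappa)\epsilon/(4MK)$.

*Step 1: high starts are few.* The numbers $\delta(t)=G(t)+C_1-G(t+1)$ are nonnegative, and their sum over $t\le TN$ is $O(N)$.

Let $t$ be a high start, and let $J$ be the set of movements that are red at $t-1$ and green at $t$. Using $\phi(t-1)$ as a candidate at time $t+1$, (F1) gives

$$G(t-1)-G(t+1)\ge\sum_{m\in J}w_m^+(t)\,[e_m(t)-e_m(t+1)]-O(1).$$

On $\mathcal C_t$, each summand is at least $(1-\kappa)y_m(t)-\eta KN-O(1)$. This includes movements with $x_m(t)<\tilde s_m$, for which $w_m^+(t)=O(1)$ by (1). Hence

$$\delta(t-1)+\delta(t)\ge(1-\kappa)\epsilon N/2 .$$

So $\mathcal C_t$ occurs at no more than $C_2$ high starts, for a constant $C_2$. Being a high start is $\mathcal F_t$-measurable. The probability of $j$ or more high starts is therefore at most $\mathbb P(\mathrm{Binomial}(j,p)\le C_2)$, which decays exponentially in $j$. This proves the first claim.

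*Step 2: green forecasts return to their floors.* Call $t$ a *floor time* if $y_m(t)\le\epsilon N$ for every green $m$. Choose $j_0$ with $\kappa^{j_0}\tilde s\le\epsilon/(2K)$, and let $k_0=Mj_0+1$. Suppose $\mathcal C_t$ occurs at $k_0$ consecutive times.

A movement with $y_m>\epsilon N$ at one of these times has $x_m\ge\tilde s_m$ at all of them. After $j_0$ or more of these intervals under green, its excess is at most $\kappa^{j_0}\tilde s+\eta/(1-\kappa)\le\epsilon/K$. It can therefore be green with $y_m>\epsilon N$ at most $j_0$ times. So one of the $k_0$ times is a floor time.

At a floor time $t'$, rule (2) and $\hat s\ge\underline s$ give $\Delta(t')\le M\epsilon N$.

*Step 3: $\Delta$ stays small between floor times.* The function $\underline G(w)=\min_\phi\sum_mw_m^+\underline s_m(1-\phi_m)$ is Lipschitz, and

$$G(t)=\underline G(w(t))+\Delta(t)+\sum_{m\text{ red at }t}y_m(t). \tag{3}$$

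Let $t'\le t$ be a floor time with no high start in $(t',t]$. Consider a movement that is red at $t'$. If it stays red through $t$, then $y_m(t)=y_m(t')+O(t-t')$. Otherwise it first turns green with its forecast unchanged, so $y_m(t')\le\epsilon N+O(t-t')$.

The last sum in (3) thus falls by at most $M\epsilon N+O(t-t')$ between $t'$ and $t$. By Lemma 1,

$$\Delta(t)\le2M\epsilon N+O(t-t'). \tag{4}$$

Cut time into blocks of a fixed length. By (F2) and Step 2, the length can be chosen so that each block contains a floor time with conditional probability at least $1-\epsilon$. By Azuma's inequality, w.h.p. at most a fraction $2\epsilon$ of the blocks contain none.

Inequality (4) applies whenever the block before that of $t$ has a floor time and neither block has a high start. By Step 1, w.h.p. this excludes at most $3\epsilon TN$ times. At those times $\Delta(t)\le MK\tilde sN$. Hence $\sum_t\Delta(t)\le C_3\epsilon N^2$, with $C_3$ independent of $\epsilon$. Since $\epsilon$ is arbitrary, the second claim follows. ∎

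### 4.2 The discharge rate under green

Prediction helps by placing red on poor intervals. By Lemma 2 and (F1), almost every red spell of a congested movement begins with a forecast near the floor. BP can therefore avoid only the very lowest rates. A *run* below is a set of consecutive times in $[0,TN]$.

**Lemma 3.** For every $\epsilon>0$, w.h.p. the following holds for every movement $m$ and every run $\mathcal T$ on which $w_m\ge\epsilon N$:

$$-\epsilon N\le\sum_{t\in\mathcal T}\phi_m(t)\,[s_m(t)-\bar s_m]\le\gamma_m|\mathcal T|+\epsilon N .$$

The proof is in Appendix A.1. The next statement, proved in Appendix A.2, shows that validating the forecast against discharge data would not reveal the problem.

**Proposition 1.** Consider model H.

(a) Under any controller, the sum of $\hat s_m-s_m$ over the sampled intervals up to any time is at most $d\tilde s_m$ in absolute value.

(b) Let $\pi_m=0$ and $\epsilon>0$. Under BP, w.h.p., on every run with $w_m\ge\epsilon N$, the number of green intervals with $\hat s_m\ne s_m$ is at most $d\alpha$ times the number of green intervals, plus $\epsilon N$.

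So the forecast is unbiased under green in the long run. In case (b), its limiting accuracy in congestion is at least $1-d\alpha$.

### 4.3 The fluid limit

**Definition 2.** A *fluid solution* is a Lipschitz path $z(u)\ge0$, together with measurable green ratios $g(u)$ and discharge rates $c(u)$. With $w=(I-R)^{\mathsf T}z$, they satisfy almost everywhere

$$\dot z=a-(I-R)c,\qquad 0\le c_m\le\tilde s_mg_m, \tag{5}$$

$$g\in\arg\max_{g'\in\mathcal G}\sum_mw_m\underline s_mg'_m, \tag{6}$$

$$\bar s_mg_m\le c_m\le\bar s_mg_m+\gamma_m\quad\text{whenever }w_m>0. \tag{7}$$

The floors decide the phase in (6), while the means decide the discharge in (7). If $z(u)$ is a fluid solution, so is $\sigma z(u/\sigma)$ for every $\sigma>0$.

**Theorem 1 (BP acts on the floors).** Consider any network in model H or V. For every $T\ge1$ and $\epsilon>0$, and every initial state with $\|x(0)\|\le TN$, w.h.p. there is a fluid solution $z$ with

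$$\sup_{u\le T}\big\|x(\lfloor Nu\rfloor)/N-z(u)\big\|\le\epsilon .$$

*Proof.* Let $\mathcal E_{N,j}$ be the event that the conclusions of Lemmas 2 and 3 hold with tolerance $1/j$, and that cumulative arrivals stay within $N/j$ of their means. For fixed $j$, it holds w.h.p. It suffices to find $j$ such that, for all $N\ge j$, every path in $\mathcal E_{N,j}$ has the stated approximation.

Suppose no such $j$ exists. For each $j$, choose a violating path with $N_j\ge j$. Scale its time, queues, cumulative green times and cumulative departures by $N_j$. Increments are bounded, so a subsequence converges uniformly to Lipschitz functions $z$, $\int g$ and $\int c$. The limit satisfies (5) and $g\in\mathcal G$.

By Lemma 2, $g$ maximizes $\sum_mw_m^+\underline s_mg_m$ almost everywhere. Also $g_m=0$ almost everywhere on $\{w_m<0\}$. Together these give (6).

On a compact time interval where $w_m>0$, (1) gives $q_m=s_m\phi_m$ for large $j$. Lemma 3 then gives (7). So the limit is a fluid solution, which contradicts the choice of the paths. ∎

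The next lemma, proved in Appendix A.3, transfers fluid conclusions back to the network. It holds in any norm.

**Lemma 4.**

(a) Suppose that for some $T$, every fluid solution with $\|z(0)\|\le2$ has $z(T)=0$. Then the network is strongly stable.

(b) Let $\mathcal K$ be a nonempty compact set of queue vectors, and let $0<\epsilon<\operatorname{dist}(0,\mathcal K)$. Suppose that for some $T$, every fluid solution starting within $2\epsilon$ of $\mathcal K$ satisfies $\operatorname{dist}(z(u),\sigma\mathcal K)\le\sigma\epsilon/2$ for some $u\le T$ and $\sigma\ge2$. Then from $x(0)\in N\mathcal K$, w.h.p. $\limsup_t\|x(t)\|/t>0$.

## 5. Changes in stability region

### 5.1 Matched floors

Let $\beta_m=\underline s_m/\bar s_m$. The floors are *matched* if $\beta_j=\beta_m$ whenever $R_{jm}>0$. This holds at every isolated intersection ($R=0$), whatever its phases and laws. It also holds in every network whose I-SFR laws agree up to scale.

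**Theorem 2 (no enlargement).** Consider BP in model H or V with matched floors.

(a) If $\lambda+\epsilon\mathbf 1\in\mathcal D_0$ for some $\epsilon>0$, the network is strongly stable.

(b) If $\lambda\notin\mathcal D_0$, there is $\gamma^*>0$, depending only on $\Phi,R,\lambda,\bar s$ and $\underline s$, such that the network is unstable whenever $\max_m\gamma_m\le\gamma^*$. In particular, if every $\pi_m=0$, it is unstable at every $\lambda\notin\mathcal D_0$, for every $\alpha$ and $d$.

(c) Suppose $R=0$ and all movements conflict with one another. If $\sum_m\lambda_m/\bar s_m>1+\sum_m\pi_m$, the network is unstable. Moreover, $\limsup_t\|x(t)\|/t>0$ with positive probability from every initial state.

*Proof.* Let $B=\operatorname{diag}(\beta_m)$. In (a) and (b), use the inner product $\langle f,f'\rangle=f^{\mathsf T}Bf'$ and its norm. Matching means $BR=RB$, so

$$\langle z,(I-R)f\rangle=\langle (I-R)^{\mathsf T}z,f\rangle .$$

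For a fluid solution, put $\bar c_m=\bar s_mg_m$. By (6), $\bar c$ maximizes both $\langle w,\cdot\rangle$ and $\langle w^+,\cdot\rangle$ over $\mathcal D_0$. Moreover, $c_m=\bar c_m=0$ when $w_m<0$.

*Part (a).* By (7) and (1),

$$\tfrac12\tfrac{d}{du}\|z\|^2=\langle w,\lambda-c\rangle\le\langle w^+,\lambda-\bar c\rangle\le-\epsilon\langle w^+,\mathbf 1\rangle\le-\|z\|/C .$$

So $\|z\|$ falls at least at a fixed rate until it reaches zero, and Lemma 4(a) applies.

*Part (b), Step 1: a growth direction.* Let $c^*$ minimize $\|(I-R)(\lambda-f)\|$ over $f\in\mathcal D_0$. Put

$$v=a-(I-R)c^*\ne0,\qquad w^*=(I-R)^{\mathsf T}v .$$

The optimality condition is

$$\langle w^*,f-c^*\rangle\le0\quad\text{for all }f\in\mathcal D_0. \tag{8}$$

We check that $v\ge0$. If $v_m<0$, then $c_m^*>0$. Lowering this coordinate keeps the point in $\mathcal D_0$, so (8) gives $w_m^*\ge0$, that is, $v_m\ge\sum_jR_{jm}v_j$. Hence $v^-\le R^{\mathsf T}v^-$. Iterating gives $v^-=0$.

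*Part (b), Step 2: nearby solutions follow it.* Choose $0<\epsilon<\|v\|$ so small that $\|z-v\|\le3\epsilon$ implies $w_m\ne0$ whenever $w_m^*\ne0$. Let

$$r(u)=\|z(u)-(1+u)v\|,$$

and suppose $r(0)\le2\epsilon$. By (8) and the optimality of $\bar c$,

$$\tfrac12\tfrac{d}{du}r^2=\langle w-(1+u)w^*,\,c^*-c\rangle\le\langle w-(1+u)w^*,\,\bar c-c\rangle .$$

Write $\gamma=\max_m\gamma_m$, and suppose $r(u)\le3\epsilon(1+u)$. A coordinate with $w_m\ne0$ has $|\bar c_m-c_m|\le\gamma$. A coordinate with $w_m=0$ has $w_m^*=0$ and contributes nothing. The right side is therefore at most $C_4\gamma r$, where $C_4$ depends only on $R$ and $B$.

Take $\gamma^*=2\epsilon/(7C_4)$. For $\gamma\le\gamma^*$ we get $r(u)\le2\epsilon(1+u/7)$, so $r$ never reaches the bound $3\epsilon(1+u)$. At $u=7$ this gives $\|z(7)-8v\|\le4\epsilon$. Lemma 4(b) applies with $\mathcal K=\{v\}$ and $\sigma=8$.

*Part (c).* Use the norm $\|z\|=\sum_m|z_m|/\bar s_m$. When $z\ne0$, empty queues receive no green. Since $\gamma_m\le\pi_m\bar s_m$, (7) gives

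$$\tfrac{d}{du}\|z\|\ge\sum_m\lambda_m/\bar s_m-1-\sum_m\pi_m>0 .$$

Apply Lemma 4(b) with $\mathcal K=\{z\ge0:\|z\|=1\}$ and $\epsilon=1/4$.

Finally, over any finite horizon, there is positive probability that all I-SFRs other than the initial ones are at most their means, while $\|a(t)\|\ge\|a\|>1$ in every interval. So arbitrarily large values of $\|x\|$ can be reached from every state. ∎

Part (c) gives an explicit bound for integer-valued I-SFRs, where $\pi_m>0$. For example, take two conflicting movements whose lowest values each have probability $1\%$. Then "est" raises the load that BP can carry by at most $2\%$, however persistent and variable the I-SFR is.

### 5.2 The same predictor with forced greens

The samples in model H do contain useful information. To extract it, we use forced exploration, a standard device (see Neely, Rager and La Porta, 2012).

Divide time into frames of $L>Md$ intervals. Each frame begins by giving each movement in turn $d$ intervals of green on its own. Such an interval is left all red if the movement's weight is negative. The rest of the frame follows (2).

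**Proposition 2.** In model H, on any network, this controller is strongly stable if $\lambda\in\rho\mathcal D_1$ and

$$\rho<(1-Md/L)(1-\alpha)^{ML}.$$

With $L=\lceil\sqrt{d/\alpha}\,\rceil$, it suffices that $0<\rho<1-3M\sqrt{d\alpha}$.

The proof is in Appendix A.4.

**Example 2.** Take an isolated intersection with $M$ mutually conflicting movements, equal demands and a common atomless law. Let $\alpha\to0$, so that the accuracy in Proposition 1 tends to one. The capacity of BP remains $\bar s$ vehicles per interval. The capacity with forced greens tends to $\mathbb E\max_ms_m$.

For $M=2$ and the uniform law on $[1,3]$, these values are $2$ and $7/3$. Now let the law put mass $p$ very near $1$ and the rest very near $p^2$. As $p\to0$, the ratio of the two values tends to $M$. No larger ratio is possible, because $\mathcal D_1\subseteq\prod_m[0,\bar s_m]\subseteq M\mathcal D_0$. Thus BP can miss the entire enlargement even when that enlargement is nearly as large as possible.

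### 5.3 Unmatched floors

A rare blockage barely changes a mean, but it sets the floor. By Theorem 1, it can therefore set BP's priorities.

Consider two routes, $1\to2$ and $3\to4$, that pass two intersections in opposite orders. Movements 1 and 4 conflict at one intersection, and movements 2 and 3 conflict at the other.

**Theorem 3 (prediction can shrink the region).** For every $\rho\in(1/2,1)$ and $\pi\in(0,1)$, there are I-SFR laws on this network and a demand $\lambda\in\rho\mathcal D_0$ at which BP is unstable in both of the following cases:

1. model V, where every forecast is exact;
2. model H with $\alpha=1$, where the forecast is exact in a long-run fraction at least $(1-\pi)^{d+1}$ of the sampled intervals.

In both cases, BP with the constant forecast $\hat s=\bar s$ is strongly stable at the same demand.

*Proof.* Let vehicles enter movements 1 and 3 at rate $\nu\in(1/2,\rho)$. Choose $F\ge2/(1-\nu)$ with $\nu(1+1/F)\le\rho$.

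Movements 2 and 4 have constant I-SFR $1$. Movements 1 and 3 have a two-valued I-SFR with mean $F$, whose lower value $\eta=\epsilon/4$ has probability $\pi$. Here $\epsilon$ is small, and constants in $O(\cdot)$ depend only on $\nu$, $F$ and $\pi$.

Then $\lambda\in\rho\mathcal D_0$ and all $\gamma_m=0$. In case 2, the samples of each movement are i.i.d. The forecast is exact whenever the current sample equals the previous $d$, which gives the stated accuracy.

The weights are $w_1=z_1-z_2$, $w_2=z_2$, $w_3=z_3-z_4$ and $w_4=z_4$. By (5)–(7), we have $c_2\le1$ and

$$c_1/F+c_4=1\quad\text{if }\max(w_1,w_4)>0, \tag{9}$$

$$c_2=1,\quad c_3=0\quad\text{if }z_2>\eta z_3. \tag{10}$$

Use the $\ell_1$ norm. Put $\zeta=(1,0,0,0)$ and $\zeta'=(0,0,1,0)$, and suppose $\|z(0)-\zeta\|\le2\epsilon$.

*Step 1: movement 2 takes the green.* Let $u_1$ be the first zero of $w_1$. Conservation on the second route gives $\int_0^uc_4\le2\epsilon+\nu u$ and $z_3(u)\le2\epsilon+\nu u$. For $u\le u_1$, (9) then gives $\int_0^uc_1\ge2u-2F\epsilon$. Therefore

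$$z_2(u)\ge u-2F\epsilon,\qquad w_1(u)\le1-2u+O(\epsilon).$$

So $u_1\le1$. Since speeds are bounded, $u_1$ is also at least a positive constant. Put $u_0=5F\epsilon$. On $[u_0,u_1]$ we have

$$z_2\ge3u/5>2\eta u\ge\eta z_3 .$$

*Step 2: the second route waits.* Let $u_2$ be the first time after $u_1$ with $z_2=\eta z_3$. By (10), on $[u_0,u_2]$,

$$z_1+z_2=1-(1-\nu)u+O(\epsilon),\qquad z_3=\nu u+O(\epsilon),\qquad z_4=O(\epsilon). \tag{11}$$

So $u_2$ is bounded and $z_2(u_2)=O(\epsilon)$. Since $z_2(u_1)\ge3u_1/5$, the length $u_2-u_1$ is at least a positive constant.

After $u_1$, the weight $w_1$ stays nonnegative, because $w_1<0$ forces $c_1=0$ and $\dot w_1>0$. The function $V=w_1+2Fz_4$ is thus nonnegative, and $V(u_1)=O(\epsilon)$. While $V>0$ on $[u_1,u_2]$, (9) and (10) give

$$\dot V=\nu+1-2F<0 .$$

Hence $V(u_2)=0$ for small $\epsilon$.

*Step 3: the state is mirrored and larger.* We now have $z(u_2)=\sigma(\eta,\eta,1,0)$, where $\sigma=z_3(u_2)$. By (11),

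$$u_2=\frac1{1-\nu}+O(\epsilon),\qquad \sigma=\frac{\nu}{1-\nu}+O(\epsilon).$$

For small $\epsilon$, this $\sigma$ exceeds a fixed number greater than one. Also $\|z(u_2)-\sigma\zeta'\|=2\eta\sigma=\sigma\epsilon/2$.

By symmetry and scaling, Steps 1–3 can be repeated. After a bounded number of repetitions, the total factor is at least two. Lemma 4(b) applies with $\mathcal K=\{\zeta,\zeta'\}$.

Finally, let $\hat s=\bar s$. In these two cases Lemma 3 holds under any controller (Appendix A.1), and (2) directly gives (6) with $\bar s$ in place of $\underline s$. The proofs of Theorem 1 and Theorem 2(a) then apply with $B=I$. ∎

## 6. Conclusion and outlook

In the two models studied here, BP with long queues acts on the lowest possible saturation flow rates. With matched floors of probability zero, prediction leaves BP's stability region unchanged up to its frontier. With unmatched floors, it can cause instability at little more than half of the no-prediction capacity. Accuracy and unbiasedness measured under green therefore do not guarantee an enlargement. When the I-SFR is exogenous and slowly varying, refreshing the forecasts with occasional forced greens recovers nearly all of $\mathcal D_1$.

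These results concern long queues, and the queues needed may be very long when values near the floor are rare. They are consistent with gains in finite simulations, such as the gain Lin and Li report for "est". Two questions remain open. One is how quickly the gain decays with queue length. The other is whether, in model H with unmatched floors of probability zero, BP can ever stabilize a demand outside $\mathcal D_0$.

## Appendix A. Proofs

In A.1 and A.2, $o(N)$ denotes a term that, for each fixed $\epsilon'>0$, is w.h.p. at most $\epsilon'N$ in absolute value for all runs at once. By Doob's inequality, sums of bounded martingale differences are $o(N)$.

### A.1 Proof of Lemma 3

Drop the index $m$.

In model V, $\phi(t)[s(t+1)-\bar s]$ is a martingale difference. Also $\phi(t)[s(t+1)-s(t)]=s(t+1)-s(t)$, which telescopes. So the sum in the lemma is $o(N)$ under any controller.

In model H, put $b(t)=\mathbb E[s(t-1)-\bar s\mid\mathcal F_t]$. A draw that has not been used under green has influenced nothing in $\mathcal F_t$. So $b(t)=s(t-1)-\bar s$ if that value is initial or has been used under green, and $b(t)=0$ otherwise.

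The variables $\xi(t)=b(t+1)-(1-\alpha)b(t)$ and $\phi(t)\xi(t)$ are bounded martingale differences. Summing the former gives $\sum_{\mathcal T}b(t)=o(N)$. Since $\phi(t)[s(t)-\bar s]=\phi(t)b(t+1)$, summing the latter gives

$$\sum_{t\in\mathcal T}\phi(t)[s(t)-\bar s]=-(1-\alpha)\sum_{t\in\mathcal T:\ \phi(t)=0}b(t)+o(N). \tag{12}$$

For $\alpha=1$, this proves the lemma under any controller.

For $\eta>0$, put $\pi(\eta)=\mu([\underline s,\underline s+\eta])$ and $f(t)=\mathbf 1\{s(t)\le\underline s+\eta\}-\pi(\eta)$. Then $f(t)-(1-\alpha)f(t-1)$ is a martingale difference for the natural filtration of $s$. Hence

$$\#\{t\in\mathcal T:s(t-1)\le\underline s+\eta\}=\pi(\eta)|\mathcal T|+o(N). \tag{13}$$

Since $w\ge\epsilon N$ on $\mathcal T$, every green interval in $\mathcal T$ is sampled. Split the red intervals of $\mathcal T$ into maximal spells. Call a spell *exceptional* if it touches an end of $\mathcal T$ or is followed by an $(\epsilon\omega_1\eta)$-high start. By Lemma 2, w.h.p. there are at most $N^{1/3}+2$ exceptional spells.

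Within a red spell, $b$ vanishes after the first redraw. W.h.p. no wait for a redraw exceeds $N^{1/3}$ intervals. So the exceptional spells contribute $O(N^{2/3})$ to (12).

In every other spell, the excess is below $\omega_1\eta$, so the last sample is below $\underline s+\eta$. Until the first redraw, $s(t-1)$ equals that sample. Throughout the spell, therefore,

$$-\eta\le-b(t)\le(\bar s-\underline s)\,\mathbf 1\{s(t-1)\le\underline s+\eta\}.$$

By (12) and (13), the sum in the lemma lies between

$$-\eta|\mathcal T|+o(N)\qquad\text{and}\qquad(1-\alpha)(\bar s-\underline s)\pi(\eta)|\mathcal T|+o(N).$$

Since $\pi(\eta)\to\pi$ as $\eta\to0$, a small enough $\eta$ gives the claim. ∎

### A.2 Proof of Proposition 1

(a) Let $S_k$ be the $k$th sample. The sum of the errors is $\sum_j\omega_j\sum_k(S_{k-j}-S_k)$. Each inner sum telescopes to at most $j\tilde s_m$ in absolute value.

(b) The forecast in a green interval $t$ is exact if the previous $d$ intervals were sampled and no redraw occurred at $t-d+1,\dots,t$. So each green spell accounts for at most $d$ errors, and so does each redraw during green.

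The number of redraws during green is $\alpha$ times the number of green intervals, plus $o(N)$. By A.1, each non-exceptional red spell follows a sample below $\underline s_m+\eta$. By (13), the number of green spells is thus at most $\pi(\eta)|\mathcal T|+o(N)$. Since $\pi_m=0$, a small enough $\eta$ gives the claim. ∎

### A.3 Proof of Lemma 4

(a) By scaling, the hypothesis also holds for any larger $T$, so assume $T\ge1$. Set $t_0=0$, $N_k=\max(1,\|x(t_k)\|)$ and $t_{k+1}=t_k+\lfloor TN_k\rfloor$.

Apply Theorem 1 at $t_k$ with tolerance $1/2$. With conditional probability at least $1-C/N_k$, we have $\|x(t_{k+1})\|\le N_k/2$. Also $N_{k+1}\le CN_k$ always. Hence

$$\mathbb EN_{k+1}^2\le\tfrac14\mathbb EN_k^2+C\,\mathbb EN_k\le\tfrac12\mathbb EN_k^2+C,$$

so $\sup_k\mathbb EN_k^2<\infty$. The sum of $\|x(t)\|$ over $[t_k,t_{k+1})$ is $O(N_k^2)$, and the first $n$ such blocks cover the first $n$ intervals. Thus $\sum_{t<n}\mathbb E\|x(t)\|=O(n)$.

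(b) Start with $t_0=0$ and $N_0=N$. Suppose $x(t_k)/N_k$ is within $\epsilon$ of $\mathcal K$. Apply Theorem 1 with tolerance $\epsilon$. With conditional probability at least $1-C/N_k$, there are $t\in[t_k,t_k+TN_k]$ and $\sigma\ge2$ with

$$\operatorname{dist}(x(t)/N_k,\sigma\mathcal K)\le\sigma\epsilon/2+\epsilon\le\sigma\epsilon .$$

Let $t_{k+1}$ be the first time at which the distance is at most $\sigma\epsilon$ for some $\sigma\ge2$. Put $N_{k+1}=\sigma N_k$ for the least such $\sigma$.

The probability that any stage fails is at most $\sum_kC/(2^kN)=2C/N$. If none fails, then $t_k\le T\sum_{j<k}N_j\le TN_k$, while $\|x(t_k)\|\ge(\operatorname{dist}(0,\mathcal K)-\epsilon)N_k\to\infty$. ∎

### A.4 Proof of Proposition 2

Put $h(w,s)=\max_{\phi}\sum_mw_ms_m\phi_m$, and let $\bar h(w)$ be its mean under $\bigotimes_m\mu_m$. Then

$$w^{\mathsf T}\lambda\le\rho\bar h(w),\qquad 0\le h(w,s)\le C\bar h(w),\qquad \|x\|\le C\bar h(w),$$

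where the last inequality uses (1).

Consider a block of $n$ frames that starts with queues $x$ and weights $w$. Below, $O(1)$ may depend on $nL$. The expected change of $\frac12\|x\|_2^2$ over the block is

$$nL\,w^{\mathsf T}\lambda-\sum_t\mathbb E[w^{\mathsf T}q(t)]+O(1).$$

Negative weights never receive green, so $w^{\mathsf T}q(t)\ge-O(1)$ in every interval.

Let $s$ be the I-SFR vector just before a frame. With probability $(1-\alpha)^{ML}$, independently of $s$, that frame contains no redraw. In that case, every movement whose weight exceeds a suitable constant obtains $d$ fresh samples, and its forecast is exact for the rest of the frame. Each of the last $L-Md$ intervals then has $w^{\mathsf T}q(t)\ge h(w,s)-O(1)$.

The law of $s$ converges in total variation to $\bigotimes_m\mu_m$, uniformly in the initial state. Fix $\rho'$ strictly between $\rho$ and $(1-Md/L)(1-\alpha)^{ML}$. For a large fixed $n$, the expected change is at most

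$$-nL(\rho'-\rho)\bar h(w)+O(1)\le-\|x\|/C+O(1).$$

Summing over blocks gives strong stability. The last statement follows from

$$(1-Md/L)(1-\alpha)^{ML}\ge1-Md/L-M\alpha L\ge1-3M\sqrt{d\alpha}$$

for $L=\lceil\sqrt{d/\alpha}\,\rceil$. ∎

## References

- Al Asif, A., Tan, C., Gayah, V. V., Liu, H. (2026). A review of max-pressure traffic signal control algorithms: State of the art and research opportunities. arXiv:2611.04029.
- Bhambay, S., Vasantam, T., Walton, N. (2025). Markov decision processing networks. arXiv:2509.24541.
- Dai, J. G. (1995). On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. *Annals of Applied Probability* 5.
- Denrell, J., March, J. G. (2001). Adaptation as information restriction: The hot stove effect. *Organization Science* 12.
- Kumar, P. R., Seidman, T. I. (1990). Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. *IEEE Transactions on Automatic Control* 35.
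- Li, C.-p., Neely, M. J. (2010). Exploiting channel memory for multi-user wireless scheduling without channel measurement: Capacity regions and algorithms. arXiv:1003.2675.
- Lin, D., Li, L. (2023). Enlarging stability region of urban networks with imminent supply prediction. arXiv:2306.07263.
- Meyn, S. P. (1995). Transience of multiclass queueing networks via fluid limit models. *Annals of Applied Probability* 5.
- Neely, M. J., Rager, S. T., La Porta, T. F. (2012). Max weight learning algorithms for scheduling in unknown environments. *IEEE Transactions on Automatic Control* 57.
- Ouyang, W., Murugesan, S., Eryilmaz, A., Shroff, N. B. (2010). Scheduling with rate adaptation under incomplete knowledge of channel/estimator statistics. arXiv:1008.1828.
- Rybko, A. N., Stolyar, A. L. (1992). Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems of Information Transmission* 28.
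- Shah, D., Wischik, D. (2011). Fluid models of congestion collapse in overloaded switched networks. *Queueing Systems* 69.
- Tassiulas, L., Ephremides, A. (1992). Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* 37.
- Varaiya, P. (2013). Max pressure control of a network of signalized intersections. *Transportation Research Part C* 36.
- Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2.
- Wongpiromsarn, T., Uthaicharoenpong, T., Wang, Y., Frazzoli, E., Wang, D. (2012). Distributed traffic signal control for maximum network throughput. *IEEE Conference on Intelligent Transportation Systems*.
- Yang, Z., Srikant, R., Ying, L. (2022). Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB. arXiv:2209.01126.
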